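# Regret Quantiles of Contextual Bandits with Nonparametric Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies contextual bandits in which the learner competes for $T$ rounds with a class of randomized policies whose entropy at scale $\epsilon$ is $O(\epsilon^{-p})$. For $p>1$, the best regret that can be guaranteed with high probability has been unknown, even for i.i.d. data. We determine it up to logarithmic factors at every confidence level other than $1/2,1/3,\dots$. At confidence above $1/2$ the optimal rate is $T^{p/(p+1)}$, which is polynomially larger than the optimal expected regret. Below $1/2$ the optimal exponent is a step function of the confidence level, and it differs between i.i.d. and oblivious data. A single class of rectified linear policies attains all the lower bounds. For Hölder policies, in contrast, we give an algorithm that reaches the full-information rate with high probability.

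## 1 Introduction

Many decision systems see only the outcome of the action they take. A recommender learns whether the displayed item was clicked, and a clinical trial learns the response to the treatment that was given. Such a system is usually run once, so a guarantee on its realized regret is more useful than a guarantee on the mean. For finite policy classes the two worst-case rates agree up to logarithms (Auer et al., 2002; Beygelzimer et al., 2011). In this paper, we find the optimal guarantees for nonparametric classes and show that this agreement fails.

The setting is as follows. There are $K\ge2$ actions, and a policy maps a context space $\mathcal X$ to the probability simplex $\Delta_K$. In round $t$ the learner sees a context $x_t$, chooses an action $A_t$, and observes the coordinate $\ell_t(A_t)$ of a loss vector $\ell_t\in[0,1]^K$. Its regret against a class $\Pi$ is
$$R_T=\hat L-\inf_{\pi\in\Pi}L(\pi),\qquad \hat L=\sum_{t=1}^T\ell_t(A_t),\qquad L(\pi)=\sum_{t=1}^T\langle\pi(x_t),\ell_t\rangle .$$
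The learner knows $T$ and $\Pi$, and it need not follow a member of $\Pi$. The pairs $(x_t,\ell_t)$ are either *i.i.d.* or *oblivious*, meaning an arbitrary sequence fixed in advance. For $q\in(0,1)$, the minimax regret quantile is
$$Q_q=\inf\{B:\ \text{some learner has }\mathbb P(R_T\le B)\ge q\text{ in every environment}\}.$$
We write $Q^{\rm iid}_q$ and $Q^{\rm obl}_q$ for the two models. Conditioning on the data shows that $Q_q^{\rm iid}\le Q_q^{\rm obl}$.

Let $N(\epsilon,\Pi)$ be the covering number in the supremum norm over contexts and actions. We consider classes with
$$\log N(\epsilon,\Pi)\le C_0\,\epsilon^{-p}\quad\text{for }0<\epsilon\le1,\qquad p>1.\tag{1}$$
Put $S_m=\sum_{i=0}^{m-1}(p-1)^i$ and
$$\alpha_m=\max\Big\{1-\frac1p,\ \frac12+\frac12\Big(\frac{p-1}{p+1}\Big)^m\Big\},\qquad \beta_m=1-\frac{S_m}{1+pS_m}.$$
Our main result is that, for every integer $m\ge1$ and every $q\in(\frac1{m+1},\frac1m)$, the worst-case rates under (1) are
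$$Q_q^{\rm iid}=\tilde\Theta(T^{\alpha_m}),\qquad Q_q^{\rm obl}=\tilde\Theta(T^{\beta_m}).$$
The usual high-probability regime is $m=1$, where $\alpha_1=\beta_1=p/(p+1)$.

**Running Example.** Let $K=2$ and let $\mathcal X$ be the unit ball of the sequence space $\ell_1$. The policy $\pi_w$ takes action 2 with probability $\langle w,x\rangle_+$. Define
$$\Pi_p=\{\pi_w:\ |w_i|\le i^{-1/p}\text{ for all }i\ge1\}.$$
This class satisfies (1) and attains all the rates above. Table 1 lists its exponents for $p=2$.

| Criterion | i.i.d. | Oblivious |
|---|---|---|
| $1/2<q<1$ | $2/3$ | $2/3$ |
| $1/3<q<1/2$ | $5/9$ | $3/5$ |
| $1/4<q<1/3$ | $14/27$ | $4/7$ |
| Expectation | $1/2$ | $1/2$ |

*Table 1: Exponent of $T$ in the minimax regret of $\Pi_2$.*

**Literature Review.** With full information, the optimal rate under (1) is
$$V:=T^{\max\{1/2,\,1-1/p\}}$$
up to logarithms (Rakhlin et al., 2015). Work on bandit feedback has followed two lines.

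The first line bounds the expected regret for adversarial data. Running Exp4 on a single net gives $T^{(p+1)/(p+2)}$. Cesa-Bianchi et al. (2017) developed chaining algorithms for richer kinds of partial feedback, and Eldowa and Gaillard (2026) did so for two-point feedback. For bandit feedback, Foster and Krishnamurthy (2018) used chaining to obtain the exponent $\max\{\frac{p+2}{p+4},\frac p{p+1}\}$.

The second line gives high-probability bounds for i.i.d. data. Bibaut et al. (2020) showed that policy elimination attains $\tilde O(\sqrt T)$ for $p<1$ and $\tilde O(T^{1-1/(2p)})$ for $p>1$. For large classes they matched the earlier rates with an $\varepsilon$-greedy algorithm.

For every $p>1$, all these bounds exceed $V$ by a power of $T$, and we know of no earlier lower bound above $V$. The rates of Foster and Rakhlin (2020) concern a different problem, in which the entropy condition is placed on a well-specified class of regression functions.

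Minimax quantiles in statistical estimation are studied by Ma et al. (2024). Audibert (2007) showed that a particular estimator can be optimal in expectation and poor in deviation, and Gerchinovitz and Lattimore (2016) gave high-probability lower bounds for multi-armed bandits. The gap found here is polynomial in $T$, occurs at constant confidence, and applies to every learner.

**Technical Overview.** The upper bounds rest on two points. First, the importance-weighted loss of a policy has bounded mean but no useful variance bound. We pass it through $y\mapsto\log(1+\eta y)$, a one-sided influence function in the sense of Catoni (2012). Such transformations were combined with chaining by Brownlees et al. (2015), and by Fang et al. (2023) for losses without a second moment.

Second, we arrange the chain so that its links are themselves policies. Each $\pi$ is then essentially a mixture $\sum_k2^{-k}f_k$, where $f_k$ ranges over a set of log-size $O(2^{kp})$. This reduces the problem to model selection among the levels $k$. No single amount of exploration suits all levels, as Marinov and Zimmert (2021) showed for nested finite classes. Success probability $1/m$ allows the learner to guess among $m$ exploration strategies.

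For the lower bounds, we hide profitable patterns that cannot be detected without paying for many observations. A member of $\Pi$ uses such a pattern with small probability, while a learner that finds it can use it every time. The resulting negative regret offsets failed searches in expectation, but it does not help on the run where the search fails. We construct $m+1$ environments that demand mutually exclusive amounts of exploration.

**Notations.** We write $J=\lceil\log_2T\rceil$ and $z_+=\max\{z,0\}$. Vector inequalities are coordinatewise, and $|u|$ is the $\ell_1$ norm of a vector $u$. Constants may depend on $K,p,m,C_0$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide constant powers of $\log T$. We assume throughout that $T$ is large in terms of these parameters and $q$.

**Organization.** Section 2 describes the basic subroutine. Sections 3 and 4 give the upper and lower bounds. Section 5 identifies classes for which high confidence costs only logarithms. Section 6 gives examples and Section 7 concludes. All proofs are in the appendices.

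## 2 Exponential Weights with Transformed Losses

Let $\mathcal E$ be a finite set of experts with a positive prior $\mu$. In each round a nonempty set of experts is *awake*, and each awake expert $e$ supplies advice $f_t^e\in\Delta_K$. The subroutine outputs a recommendation $\hat\pi_t\in\Delta_K$. A fresh coin then decides, with probability $\nu$, that the subroutine is *consulted*. In that case $A_t$ is drawn from $\hat\pi_t$ and the subroutine sees $\ell_t(A_t)$. The awake set, advice and loss may depend on the past, but they are fixed before the coin and the action.

**Algorithm 1** (rate $\eta>0$). Start with weights $\omega_1=\mu$. In round $t$:

1. Let $P_t$ be $\omega_t$ normalized over the awake experts, and recommend $\hat\pi_t=\sum_eP_t(e)f_t^e$.
2. If consulted, set $Y_t(e)=f^e_t(A_t)\ell_t(A_t)/\hat\pi_t(A_t)$. Otherwise set $Y_t(e)=0$.
3. Leave the weights of sleeping experts unchanged. For awake experts, set
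$$\omega_{t+1}(e)=\frac{\omega_t(e)}{(1+\eta Y_t(e))Z_t},\qquad Z_t=\sum_e\frac{P_t(e)}{1+\eta Y_t(e)} .$$

**Lemma 2.1.** *Let $I_e$ be the set of rounds in which $e$ is awake. With probability at least $1-\delta$, every $e\in\mathcal E$ satisfies*
$$\sum_{t\in I_e}\langle\hat\pi_t-f_t^e,\ell_t\rangle\le\eta K|I_e|+\frac{3}{\nu\eta}\log\frac2{\delta\mu(e)} .$$

**Remark 2.1.** Algorithm 1 combines known devices. It is Exp4 (Auer et al., 2002) with the specialist update of Freund et al. (1997). The logarithmic smoothing of importance weights appears in Sakhi et al. (2024) and is close to the implicit exploration of Neu (2015).

## 3 Bounding $Q_q$ from Above

Throughout this section, $\Pi$ is any class satisfying (1).

### 3.1 Reduction to Finite Classes

**Lemma 3.1.** *There are finite sets of policies $\mathcal E_1,\dots,\mathcal E_J$ with $\log|\mathcal E_k|=O(2^{kp})$ such that every $\pi\in\Pi$ satisfies $\pi\ge\sum_{k=1}^J2^{-k}f_k$ pointwise, for some $f_k\in\mathcal E_k$.*

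Let $L_k=\min_{f\in\mathcal E_k}L(f)$. Since losses are nonnegative and $2^{-J}T\le1$, every $z\in[0,T]$ satisfies
$$z-\inf_{\pi\in\Pi}L(\pi)\le1+\sum_{k=1}^J2^{-k}(z-L_k).\tag{2}$$
We also use the elementary bound
$$\sum_{k=1}^J2^{-k}\min\{T,\sqrt{2^{kp}T}\}\le JV.\tag{3}$$
Indeed, for $p\le2$ each summand is at most $\sqrt T$. For $p>2$ the minimum is at most $T^{1-2/p}(2^{kp}T)^{1/p}=2^kV$.

For comparison with the quantiles, we record what this gives in expectation.

**Proposition 3.2.** *Some learner has $\mathbb ER_T=\tilde O(V)$ on every oblivious sequence.*

Let $\mathsf A(\eta)$ be Algorithm 1 on the disjoint union of the $\mathcal E_k$, with all experts awake, $\nu=1$, and prior $1/(J|\mathcal E_k|)$ on each member of $\mathcal E_k$. By Lemma 2.1 and Azuma's inequality, there is $\Lambda_0=O(\log T)$ such that, with probability at least $1-1/T$,
$$\hat L\le L_k+\Lambda_0\big(\eta T+2^{kp}/\eta\big)\quad\text{for all }k.\tag{4}$$
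This is the trade-off identified by Marinov and Zimmert (2021), in a high-probability form.

### 3.2 Oblivious Data

For $0\le j\le m$, define $g_j=1-S_{m-j}/(1+pS_m)$, with $S_0=0$. The identities $S_{i+1}=1+(p-1)S_i$ and $(2-p)S_m=1-(p-1)^m$ give
$$\tfrac12<\beta_m=g_0<g_1<\dots<g_m=1,\qquad(p-1)g_j+1-g_{j-1}=p\beta_m.\tag{5}$$

**Theorem 3.3.** *Draw $j$ uniformly from $\{0,\dots,m-1\}$ and run $\mathsf A(T^{g_j-1})$. On every oblivious sequence, $R_T=\tilde O(T^{\beta_m})$ with probability at least $(1-1/T)/m$.*

### 3.3 I.i.d. Data

With i.i.d. data the learner can raise its exploration rate gradually and stop once it has found a profitable policy. This improves the exponent for every $m\ge2$.

**Theorem 3.4.** *There is a learner such that, in every i.i.d. environment, $R_T=\tilde O(T^{\alpha_m})$ with probability at least $(1-1/T)/m$.*

## 4 Bounding $Q_q$ from Below

The next theorem shows that both upper bounds are sharp for every $m$.

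**Theorem 4.1.** *For every $p>1$, the class $\Pi_p$ satisfies (1) with $C_0=2$. For every $m\ge1$ and $q>1/(m+1)$, it has*
$$Q_q^{\rm iid}=\tilde\Omega(T^{\alpha_m}),\qquad Q_q^{\rm obl}=\tilde\Omega(T^{\beta_m}).$$

**Remark 4.1.** For $m=1$, the proof shows that every learner has regret $\tilde\Omega(T^{p/(p+1)})$ with probability at least $1/2-o(1)$ in some i.i.d. environment. By Proposition 3.2, expected regret $\tilde O(V)$ is achievable for the same class. Hence no general method can turn expected regret bounds for contextual bandits into high-probability bounds at a polylogarithmic cost.

**Remark 4.2.** The comparators in the proof for $m=1$ depend only on the distribution of the data. That bound therefore also holds for regret against the best policy in population, the criterion of Bibaut et al. (2020).

## 5 Working with Localizable Classes

Some classes are large only because they can vary independently on many small regions. For them, the learner can search a random sample of the regions.

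Call $\Pi$ *$p$-localizable* if $\mathcal X$ has successively finer partitions $\mathcal P_1,\mathcal P_2,\dots$ with the following two properties.

- The partition $\mathcal P_k$ has at most $C_02^{kp}$ cells.
- On each cell of $\mathcal P_k$, the restriction of $\Pi$ has a net of radius $2^{-k}/(2K)$ and size at most $e^{C_0k}$.

On a cell $v\in\mathcal P_k$, the construction of Lemma 3.1 then leaves at most $e^{C_0k^2}$ possibilities for $f_k$. Call this set $\mathcal E_v$. Cut the rounds with $x_t\in v$ into consecutive *blocks* of $n_k=\lceil T/|\mathcal P_k|\rceil$ rounds, the last possibly shorter. These are the blocks of level $k$. Each round lies in one block of each level $k\le J$.

**Algorithm 2.**

1. Run a *base* copy of Algorithm 1 with $\eta=T^{-1/2}$, $\nu=1/2$ and a uniform prior. It has one expert for each cell $v$, each block index at most $T$, and each $f\in\mathcal E_v$. That expert is awake on that block and follows $f$. Denote the base recommendation by $\hat\pi^0_t$.
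2. At each level with $\rho_k:=4J2^{-k}\le1$, *activate* each block independently with probability $\rho_k$. At the other levels, activate none.
3. On each active block of level $k$, run a separate copy of Algorithm 1 with $\eta=n_k^{-1/2}$, $\nu=1/(2J)$ and a uniform prior. Its experts are the members of $\mathcal E_v$ and the base recommendation. Denote its recommendation by $\hat\pi_t^k$. On inactive blocks, put $\hat\pi^k_t=\hat\pi^0_t$.
4. In each round, select the index $0$ with probability $1/2$ and each index $k\in\{1,\dots,J\}$ with probability $1/(2J)$. Draw the action from the selected recommendation. Only the copy with the selected index, if there is one, receives the feedback.

**Theorem 5.1.** *Let $\Pi$ be $p$-localizable for some $p>0$. On every oblivious sequence, Algorithm 2 has $R_T=\tilde O(V)$ with probability at least $1-1/T$.*

## 6 Illustrative Examples

**Hölder policies.** Let $\mathcal X=[0,1]^d$ and $s>0$. Consider all policies whose coordinates have $s$-Hölder norm at most a fixed constant greater than $1$. Here $p=d/s$, and $s=1$ gives Lipschitz policies.

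**Proposition 6.1.** *For this class, $Q^{\rm obl}_{1-1/T}=\tilde\Theta(T^{\max\{1/2,\,1-s/d\}})$, with constants that may also depend on $d$, $s$ and the norm bound.*

**Remark 6.1.** For Lipschitz policies on the square, the rate is $\sqrt T$, where the bound of Foster and Krishnamurthy (2018) is $T^{2/3}$. When $s\le1$, the nets can be taken constant on cells, so $\mathcal E_v$ can be replaced by the $K$ actions. Algorithm 2 then updates only $O(K\log T)$ weights per round.

**Rectified linear policies in Hilbert space.** Consider the policies $\pi_w$ with both $w$ and $x$ in the unit ball of $\ell_2$. This class has no finite nets at small scales, but the same arguments apply.

**Proposition 6.2.** *For this class, expected regret $\tilde O(\sqrt T)$ is achievable on oblivious sequences. For $q\in(\frac1{m+1},\frac1m)$ we have $Q^{\rm obl}_q=\tilde\Theta(T^{(m+1)/(2m+1)})$. For $q>1/2$ we also have $Q_q^{\rm iid}=\tilde\Theta(T^{2/3})$.*

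## 7 Conclusions

We have determined the worst-case regret quantiles of contextual bandits under a polynomial entropy condition. High confidence can cost a power of $T$ relative to the expected regret, even for i.i.d. data. Entropy alone does not decide whether a given class pays this cost: rectified linear policies pay it, and Hölder policies with the same exponent do not.

Several questions remain. We have not optimized the logarithms or the dependence on $K$, and we have not determined the exponents at the points $q=1/m$. The learners of Section 3 are not computationally efficient. It would also be useful to have a complexity measure that gives the high-probability regret of each individual class.

## A Proof of Results in Section 2

**Proof of Lemma 2.1.** The update preserves the total weight of the awake experts, so every weight stays at most $1$. Hence
$$\prod_{t\in I_e}Z_t\,(1+\eta Y_t(e))\ge\mu(e).\tag{6}$$
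Let $\mathbb E_t$ denote expectation over the coin and the action of round $t$. We have $1/(1+y)\le1-y+y^2$ for $y\ge0$, and $\sum_eP_t(e)f_t^e(a)^2\le\hat\pi_t(a)$. Therefore
$$\mathbb E_tZ_t\le1-\nu\eta\langle\hat\pi_t,\ell_t\rangle+\nu\eta^2K,\qquad\mathbb E_t[1+\eta Y_t(e)]\le1+\nu\eta\langle f_t^e,\ell_t\rangle .$$
It follows that the two products
$$\prod_{t\in I_e}Z_t\exp\big(\nu\eta\langle\hat\pi_t,\ell_t\rangle-\nu\eta^2K\big),\qquad\prod_{t\in I_e}(1+\eta Y_t(e))\exp\big(-\nu\eta\langle f^e_t,\ell_t\rangle\big)$$
are terminal values of nonnegative supermartingales started at $1$. By Markov's inequality, both are at most $2/(\delta\mu(e))$, except with probability $\delta\mu(e)$. Multiply them, apply (6), and take logarithms. A union bound over $e$ completes the proof. ∎

## B Proof of Results in Section 3

**Proof of Lemma 3.1.** Take a net of radius $\epsilon=2^{-k}/(2K)$ and replace each element $g$ by $(g-\epsilon)_+$. This gives a set $\mathcal B_k$ in which every $\pi\in\Pi$ has an approximant $b_k$ with $b_k\le\pi$ and $|b_k|\ge1-2^{-k}$ at every context.

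For any $b_1\in\mathcal B_1,\dots,b_J\in\mathcal B_J$, define pointwise
$$l_0=0,\qquad u_k=(b_k-l_{k-1})_+,\qquad f_k=u_k/|u_k|,\qquad l_k=l_{k-1}+2^{-k}f_k,$$
taking $f_k$ uniform where $u_k=0$. Then $f_k$ is a policy, $f_k(x)$ depends only on $b_1(x),\dots,b_k(x)$, and $|l_k|=1-2^{-k}$. Let $\mathcal E_k$ be the set of all such $f_k$. By (1), $\log|\mathcal E_k|\le\sum_{j\le k}\log|\mathcal B_j|=O(2^{kp})$.

Now let the $b_k$ be approximants of $\pi$. Then $|u_k|\ge|b_k|-|l_{k-1}|\ge2^{-k}$, so
$$l_k\le l_{k-1}+u_k=\max\{l_{k-1},b_k\}.$$
By induction, $l_J\le\pi$. ∎

**Proof of Proposition 3.2.** Draw one level $k\le J$ with probability $2^{-k}$, and play arbitrarily with the remaining probability $2^{-J}$. Run Algorithm 1 on $\mathcal E_k$ with a uniform prior, $\nu=1$ and $\eta=\sqrt{2^{kp}/T}$. Given $k$, Lemma 2.1 with $\delta=1/T$ bounds the expected loss by $L_k+\tilde O(\min\{T,\sqrt{2^{kp}T}\})$. Average over $k$, and use (3) and $\sum_k2^{-k}L_k\le\inf_\pi L(\pi)$. ∎

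**Proof of Theorem 3.3.** Write $\beta=\beta_m$ and take $\Lambda_0\ge1$. For the given sequence, define the deterministic number
$$z=\min\Big\{T,\ \min_{0\le j<m}\ \min_{k\le J}\big[L_k+\Lambda_0(T^{g_j}+2^{kp}T^{1-g_j})\big]\Big\}.$$
The learner draws a minimizing $j$ with probability at least $1/m$. By (4), $\hat L\le z$ with probability at least $(1-1/T)/m$.

Fix $k$, and let $j\le m$ be the largest index with $2^{-k}T^{g_j}\le T^\beta$. Such an index exists because $g_0=\beta$. If $j=m$, then $2^{-k}(z-L_k)\le2^{-k}T\le T^\beta$. Otherwise $2^k<T^{g_{j+1}-\beta}$, and (5) gives
$$2^{k(p-1)}T^{1-g_j}\le T^{(p-1)(g_{j+1}-\beta)+1-g_j}=T^\beta .$$
In both cases $2^{-k}(z-L_k)\le2\Lambda_0T^\beta$. By (2), $\hat L\le z$ implies $R_T\le1+2J\Lambda_0T^\beta$. ∎

**Proof of Theorem 3.4.** Define
$$r(f)=\mathbb E\langle f(x_1),\ell_1\rangle,\qquad r_k=\min_{f\in\mathcal E_k}r(f),\qquad d_k=(r_1-r_k)_+,\qquad s_k=\sqrt{2^{(k-1)p}/T}.$$

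*Step 1: concentration.* Hoeffding's inequality and a union bound over $\mathcal E_k$ give $L_k\ge Tr_k-\tilde O(\min\{T,\sqrt{2^{kp}T}\})$ for all $k$. By (2) and (3),
$$R_T/T\le\sum_k2^{-k}(\hat L/T-r_k)+\tilde O(V/T).\tag{7}$$

A *trial* at rate $\eta\ge T^{-1/2}$ is a fresh run of $\mathsf A(\eta)$ for $\lfloor T/(4J+8)\rfloor$ rounds. In each round the run follows a mixture of experts that is determined by the past. Let $\bar\pi$ be the average of these mixture policies, and let $\hat r$ be the average observed loss. For a suitable $\Lambda=O(J^2)$ with $\Lambda\ge1$,
$$|\hat r-r(\bar\pi)|\le\Lambda T^{-1/2},\qquad\hat r\le r_k+\Lambda(\eta+s_k^2/\eta)\quad\text{for all }k.\tag{8}$$
The first bound is Azuma's inequality. The second follows from Lemma 2.1, applied to the minimizer of $r$ in $\mathcal E_k$, together with Azuma's inequality. The same bounds hold for a run of length $T$.

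A *baseline trial* uses only $\mathcal E_1$, with $\eta=T^{-1/2}$. Its average policy has risk at least $r_1$. After enlarging $\Lambda$, its average observed loss $\hat r_1$ therefore satisfies $|\hat r_1-r_1|\le\Lambda T^{-1/2}$.

We choose the constants so that all concentration bounds in this proof hold together with probability at least $1-1/T$, and we work on that event.

*Step 2: the guess.* Let $M=40\Lambda$, $\theta_m=1$, and
$$\theta_{j-1}=MJ\,(\theta_j^{p-1}/T)^{1/(p+1)}.$$
Equivalently, $\sqrt T\theta_{j-1}=MJ(\sqrt T\theta_j)^{(p-1)/(p+1)}$. Hence every $\theta_j$ is at least $T^{-1/2}$, and $T\theta_0+V=\tilde O(T^{\alpha_m})$.

Call $j\in\{1,\dots,m\}$ *valid* if $d_k\le M\max\{\theta_j,s_k\}$ for all $k$. Validity depends only on the distribution, and $m$ is always valid. The learner draws $j$ uniformly from $\{1,\dots,m\}$. With probability $1/m$ it draws the smallest valid index, and we assume this from now on.

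Validity and $d_k\le1$ give
$$\min\{d_k,\Lambda s_k^2/\theta_{j-1}\}\le M\min\{1,s_k\}+M\min\{\theta_j,s_k^2/\theta_{j-1}\}.$$
The last minimum is at most $\theta_j^{1-1/p}(s_k^2/\theta_{j-1})^{1/p}\le2^k\theta_{j-1}/(MJ)$. With (3), this yields
$$\sum_k2^{-k}\min\{d_k,\Lambda s_k^2/\theta_{j-1}\}\le\theta_{j-1}+\tilde O(V/T).\tag{9}$$

*Step 3: the case $j=1$.* The learner runs $\mathsf A(\theta_0)$ for all $T$ rounds. Applying (8) at levels $1$ and $k$ gives
$$\hat L/T-r_k\le2\Lambda\theta_0+\min\{d_k,\Lambda s_k^2/\theta_0\}.$$
By (7) and (9), $R_T=\tilde O(T\theta_0+V)$.

*Step 4: the case $j\ge2$.* The learner runs the baseline trial, followed by trials at rates $\eta=2^i\theta_{j-1}$ for $i=0,\dots,J$. It stops at the first trial whose improvement $\hat d=\hat r_1-\hat r$ is at least $16\Lambda\eta$. It then plays that trial's $\bar\pi$ in the remaining rounds, of which there are at least $3T/4$. If no trial qualifies, it plays arbitrarily.

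By Step 1, each of these trials satisfies
$$r_1-r_k\le\hat d+2\Lambda\eta+\Lambda s_k^2/\eta\quad\text{for all }k.\tag{10}$$
Since $j-1$ is not valid, some $k$ has $d_k>M\eta_0$, where $\eta_0=\max\{\theta_{j-1},s_k\}$. In particular $\eta_0<1$, so one of the rates lies in $[\eta_0,2\eta_0)$. If that rate is reached, (10) gives $\hat d\ge20\Lambda\eta-3\Lambda\eta$. Thus some trial qualifies.

Let $\eta$ and $\hat d$ now refer to the stopping trial. By (8) at level $1$, every trial performed has average loss at most $r_1+2\Lambda\eta$. Also $r(\bar\pi)\le r_1-\hat d+2\Lambda\eta$. Hoeffding's inequality for the remaining rounds gives
$$\hat L/T-r_1\le2\Lambda\eta-\tfrac34\hat d+\tilde O(T^{-1/2}).$$
By (10), $d_k\le\hat d+2\Lambda\eta+\min\{d_k,\Lambda s_k^2/\theta_{j-1}\}$. Since $d_1=0$ and $\sum_{k\ge2}2^{-k}\le1/2$, inequality (9) gives
$$\sum_k2^{-k}d_k\le\tfrac12\hat d+2\Lambda\eta+\tilde O(V/T).$$
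Inserting the last two displays into (7), we obtain
$$R_T/T\le4\Lambda\eta-\hat d/4+\tilde O(V/T)\le\tilde O(V/T).\qquad∎$$

## C Proof of Results in Section 4

We first describe the environments and prove two lemmas about them. Every $o(1)$ term in this appendix is uniform over learners.

**Environments.** Let $\ell_t(1)=1/2$ and $\ell_t(2)=(1-y_t)/2$, with $y_t\in\{-1,1\}$. We call a choice of action 2 a *pull*. Writing $W=\sum_t\mathbf 1\{A_t=2\}y_t$ for the learner's gain, we have
$$2R_T=\sup_w\sum_t\langle w,x_t\rangle_+\,y_t-W.\tag{11}$$

Let $h$ be the smallest integer with $h\ge2\log_2T$ and $h\equiv2\pmod4$. Put $\kappa=1/(2h^2)$ and $\tau=\sqrt T\log T$. We will choose numbers $G_0<\dots<G_m=T/2$ with $G_0\ge T^{1/2+c}$ for a constant $c>0$. For $1\le j\le m$, set
$$\Delta_j=\frac{G_j}T,\qquad H_j=\Big\lceil\frac{G_{j-1}G_j\log^3T}T\Big\rceil,\qquad\epsilon_j=(mhH_j)^{-1/p},\qquad n_j=\Big\lfloor\frac{H_j}{32\Delta_j^2}\Big\rfloor .$$

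There are $m$ *types* of context. For $j=1,\dots,m$ in turn, give type $j$ the next $hH_j$ coordinates of $\ell_1$, arranged in $h$ rows of length $H_j$. All these coordinates have index at most $mhH_j$. A context of type $j$ is
$$x=\frac1h\sum_{l=1}^h\sigma_l\,e_{l,i_l},$$
where $e_{l,i}$ is the basis vector at position $i$ of row $l$. The positions $i_l$ and signs $\sigma_l$ are independent and uniform.

Each type has an independent uniform hidden array $\zeta\in\{-1,1\}^{h\times H_j}$, drawn once. Put $\chi_\zeta(x)=\prod_l\sigma_l\zeta_{l,i_l}$. Given the arrays, the rounds are independent, and in a round of type $j$,
$$\mathbb E[y\mid x]=\begin{cases}\Delta_j(\chi_\zeta(x)-\kappa)&\text{if type }j\text{ is planted},\\-\kappa\Delta_j&\text{otherwise.}\end{cases}$$
This is the planted noisy parity model (see Feldman et al., 2015) with a negative drift added.

Let $N_j$ be the number of pulls of type $j$, and define
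$$c_j=\kappa\Delta_jn_j\asymp G_{j-1}\log T,\qquad U_j=\frac{\kappa\epsilon_jG_j}{2m}\asymp\Big(\frac{G_j^{p-1}T}{G_{j-1}}\Big)^{1/p}(\log T)^{-2-4/p}.\tag{12}$$
Here $c_j$ is the expected cost of $n_j$ pulls of an unplanted type. The next lemma shows that a member of $\Pi_p$ gains at least $U_j$ in expectation from $T/m$ rounds of a planted type.

**Lemma C.1.** *Suppose type $j$ is planted. Let $w$ equal $\epsilon_j\zeta$ on its coordinates and zero elsewhere. Then $\pi_w\in\Pi_p$, and a round of type $j$ has $\mathbb E[\langle w,x\rangle_+y]\ge\kappa\epsilon_j\Delta_j/2$.*

*Proof.* Membership holds because the coordinates have index at most $mhH_j$. The variables $z_l=\sigma_l\zeta_{l,i_l}$ are independent fair signs, and $\langle w,x\rangle=\epsilon_jS/h$ with $S=\sum_lz_l$. The sum $S'=z_3+\dots+z_h$ is even, so
$$\mathbb E[z_1z_2S_+\mid z_3,\dots,z_h]=\tfrac14\big((S'+2)_+-2S'_++(S'-2)_+\big)=\tfrac12\mathbf 1\{S'=0\}.$$
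When $S'=0$, the product $z_3\cdots z_h$ equals $1$, because $(h-2)/2$ is even. Zero is the most likely value of $S'$, so $\mathbb E[S_+\chi_\zeta]\ge1/(2h)$. Since $\mathbb ES_+\le h/2$, we get $\mathbb E[S_+(\chi_\zeta-\kappa)]\ge1/(4h)$. Multiplying by $\epsilon_j\Delta_j/h$ proves the claim. ∎

The second lemma says that fewer than $n_j$ pulls cannot reveal whether type $j$ is planted, even though the learner selects the contexts on which to pull.

**Lemma C.2.** *Suppose the types of the rounds are deterministic or i.i.d. Let $\mathbb P$ and $\mathbb P'$ be the laws of two environments, averaged over the hidden arrays, which differ only in that type $j$ is planted under $\mathbb P$. For every event $E\subseteq\{N_j<n_j\}$ determined by the learner's actions and observations, $|\mathbb P(E)-\mathbb P'(E)|=o(1)$.*

*Proof.* Drop the index $j$, and condition on the other hidden arrays and on the learner's random seed. Modify the learner so that it makes no pulls of this type after the $n$-th. This changes neither probability of $E$.

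Given $\zeta$, the likelihood ratio of the first $t$ rounds with respect to $\mathbb P'$ is
$$D_t(\zeta)=\prod_s\big(1+\Delta\chi_\zeta(x_s)\xi_s\big),\qquad\xi_s=\frac{y_s}{1-\kappa\Delta y_s},$$
where $s\le t$ runs over the pulls of this type. Under $\mathbb P'$, given the past and the current context, $\xi_s$ has mean zero and second moment $1/(1-\kappa^2\Delta^2)\le2$.

Consequently $D_t(\zeta)D_t(\zeta')$, divided by $1+2\Delta^2$ for each such pull so far, is a supermartingale. There are at most $n$ such pulls, so for all $\zeta,\zeta'$,
$$\mathbb E'[D_t(\zeta)D_t(\zeta')]\le e^{2n\Delta^2}\le e^{H/16}.\tag{13}$$

The mixture likelihood ratio $\bar D_t=\mathbb E_\zeta D_t(\zeta)$ is a $\mathbb P'$-martingale. Let $v_t=\mathbb E'\bar D_t^2$. At a pull of this type, its increment is $\Delta\xi_t\,\mathbb E_\zeta[D_{t-1}(\zeta)\chi_\zeta(x_t)]$, and otherwise it is zero. Square the increment, use $2\Delta^2\le1$, and drop the indicator of the pull. With $x$ a fresh context of this type and $\zeta,\zeta'$ independent,
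$$v_t-v_{t-1}\le\mathbb E'\,\mathbb E_x\big(\mathbb E_\zeta[D_{t-1}(\zeta)\chi_\zeta(x)]\big)^2=\mathbb E_{\zeta,\zeta'}\Big[\mathbb E'[D_{t-1}(\zeta)D_{t-1}(\zeta')]\prod_{l=1}^h\frac{\langle\zeta_l,\zeta_l'\rangle}H\Big],$$
where $\zeta_l$ denotes row $l$.

By Hoeffding's inequality, the product over $l$ is at most $2^{-h}\le T^{-2}$ outside a set of pairs of probability $2he^{-H/8}$. The pairs outside that set contribute at most $T^{-2}v_{t-1}$. For the exceptional pairs we use (13). Therefore
$$v_t\le(1+T^{-2})v_{t-1}+2he^{-H/16}.$$
Since $v_0=1$ and $H\ge\log^3T$, we get $v_T=1+o(1)$. Finally, $|\mathbb P(E)-\mathbb P'(E)|\le\mathbb E'|\bar D_T-1|\le\sqrt{v_T-1}$. ∎

**Proof of Theorem 4.1.**

*Step 1: entropy.* The distance between $\pi_w$ and $\pi_{w'}$ is at most $\|w-w'\|_\infty$. Put $n=\epsilon^{-p}$. Coordinates $i>n$ can be rounded to zero, and a coordinate $i\le n$ needs at most $2(n/i)^{1/p}$ grid points. Hence
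$$\log N(\epsilon,\Pi_p)\le\sum_{i\le n}\Big(\log2+\frac1p\log\frac ni\Big)\le2n.$$

*Step 2: two families of laws.* We define $\mathbb P_0,\dots,\mathbb P_m$ and a threshold $B$ for each model.

- **I.i.d. model.** Each round has an independent uniform type. Under $\mathbb P_i$, exactly the types $1,\dots,i$ are planted. Set $G_{j-1}=(G_j^{p-1}T)^{1/(p+1)}/\log^4T$ and $B=G_0$. Then $G_j=\tilde\Theta\big(T^{\frac12+\frac12(\frac{p-1}{p+1})^{m-j}}\big)$, and (12) gives $U_j\asymp G_{j-1}\log^2T$.
- **Oblivious model.** Split time into $m$ phases of length $T/m\pm1$, with types $m,m-1,\dots,1$ in this order. Under $\mathbb P_i$ only type $i$ is planted, and under $\mathbb P_0$ none is. Set $G_j=T^{g_j}/2$ and $B=\min_jU_j/4$. By (5) and (12), $B\asymp T^{\beta_m}(\log T)^{-2-4/p}$.

In both cases $\tau=o(B)$, $B\le G_0$, and $B\le U_j/4$ for all $j$. For $i\ge1$, let $\mathbb P_i'$ be $\mathbb P_i$ with type $i$ unplanted. This is $\mathbb P_{i-1}$ in the i.i.d. model and $\mathbb P_0$ in the oblivious model.

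Define the increasing events
$$F_i=\{N_j<n_j\text{ for all }j>i\},\qquad0\le i\le m,$$
and put $F_{-1}=\emptyset$. Steps 3 and 4 show that
$$\mathbb P_i(R_T\le B)\le\mathbb P_i(F_i)-\mathbb P_i(F_{i-1})+o(1).\tag{14}$$

*Step 3: too many pulls.* By Azuma's inequality, with probability $1-o(1)$ the gain $W$ is at most $\tau$ plus the sum of the conditional means of the pulled $y_t$. Under $\mathbb P_i$, the planted types contribute at most $G_i$ to that sum. An unplanted type $j$ contributes $-\kappa\Delta_jN_j$.

Outside $F_i$, some $j>i$ has $N_j\ge n_j$. Taking $w=0$ in (11) and using (12), we then get
$$2R_T\ge c_j-G_{j-1}-\tau>2B .$$
Hence $\mathbb P_i(\{R_T\le B\}\setminus F_i)=o(1)$.

*Step 4: too few pulls.* Let $i\ge1$. Under $\mathbb P_i'$, with probability $1-o(1)$, the same argument bounds $W$ by $G_{i-1}+\tau$ in the i.i.d. model and by $\tau$ in the oblivious model. In each model the bound is below $U_i/4$. Lemma C.2 therefore gives
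$$\mathbb P_i(N_i<n_i,\ W>U_i/4)=o(1).$$
By Lemma C.1 and Hoeffding's inequality, the supremum in (11) is at least $U_i-\tau$ with $\mathbb P_i$-probability $1-o(1)$. Since $F_{i-1}\subseteq\{N_i<n_i\}$, on $F_{i-1}$ we have
$$2R_T\ge3U_i/4-\tau>2B,$$
apart from an event of probability $o(1)$. This proves (14).

*Step 5: summation.* Lemma C.2 gives $\mathbb P_i(F_{i-1})=\mathbb P_i'(F_{i-1})+o(1)$. Moreover, $\mathbb P'_i(F_{i-1})=\mathbb P_{i-1}(F_{i-1})$. In the i.i.d. model the two laws coincide. In the oblivious model, $F_{i-1}$ is decided during the phases of types $m,\dots,i$, on which $\mathbb P_0$ and $\mathbb P_{i-1}$ agree.

The bounds (14) thus telescope:
$$\sum_{i=0}^m\mathbb P_i(R_T\le B)\le\mathbb P_m(F_m)+o(1)=1+o(1).$$
Since $q>1/(m+1)$, some $i$ has $\mathbb P_i(R_T\le B)<q$. The law $\mathbb P_i$ is a mixture of i.i.d. environments in the first model and of fixed sequences in the second. Some component of the mixture also has success probability below $q$. Hence $Q_q\ge B$.

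*Step 6: the term $1-1/p$ in $\alpha_m$.* This term matters only for $p>2$. Let the contexts be i.i.d. uniform on the first $T$ basis vectors, and let the $y_t$ be independent fair signs. The number of basis vectors that appear exactly once, and do so with $y_t=1$, has mean at least $T/(2e)$. By the bounded differences inequality, it is at least $T/6$ with probability $1-o(1)$.

Put $w_i=T^{-1/p}$ on these coordinates and zero elsewhere. Since $W\le\tau$ with probability $1-o(1)$, identity (11) gives $2R_T\ge T^{1-1/p}/6-\tau$ with probability $1-o(1)$. ∎

## D Proof of Results in Section 5

**Proof of Theorem 5.1.** Join the nets on the cells of $\mathcal P_k$ into a net on $\mathcal X$, and apply the construction of Lemma 3.1. The partitions are nested, so on a cell $v\in\mathcal P_k$ each of $b_1,\dots,b_k$ has at most $e^{C_0k}$ restrictions. This confirms that $|\mathcal E_v|\le e^{C_0k^2}$.

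The sequence is fixed, so the blocks are deterministic. Let $\mathcal U_k$ be the set of nonempty blocks of level $k$. Then $|\mathcal U_k|\le\min\{T,2|\mathcal P_k|\}$, and hence
$$|\mathcal U_k|\sqrt{n_k}=O\big(\min\{T,\sqrt{2^{kp}T}\}\big).\tag{15}$$
We use $O(JT)$ concentration bounds below, each with failure probability $\delta=T^{-3}$.

*Step 1: the base copy.* For a block $u$ in cell $v$, let
$$\gamma_u=\Big(\max_{f\in\mathcal E_v}\sum_{t\in u}\langle\hat\pi^0_t-f(x_t),\ell_t\rangle\Big)_+ .$$
The base copy has $e^{O(J^2)}$ experts. By Lemma 2.1, all $\gamma_u$ are at most a deterministic number $\Gamma=\tilde O(\sqrt T)$. By (2),
$$\sum_t\langle\hat\pi_t^0,\ell_t\rangle-\inf_\pi L(\pi)\le1+\sum_k2^{-k}\sum_{u\in\mathcal U_k}\gamma_u .$$

*Step 2: the active blocks.* The copy on an active block $u\in\mathcal U_k$ competes with both $\mathcal E_v$ and the base recommendation. Lemma 2.1 gives
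$$\sum_{t\in u}\langle\hat\pi^0_t-\hat\pi_t^k,\ell_t\rangle\ge\gamma_u-\lambda_k,\qquad\lambda_k=\tilde O(\sqrt{n_k}).$$
The action in round $t$ has conditional distribution $\hat\pi_t^0-\frac1{2J}\sum_{k=1}^J(\hat\pi^0_t-\hat\pi_t^k)$. Let $\mathcal U_k^*$ be the set of active blocks in $\mathcal U_k$. By Azuma's inequality and the last two displays,
$$R_T\le\tilde O(\sqrt T)+\sum_k\Big[2^{-k}\sum_{u\in\mathcal U_k}\gamma_u-\frac1{2J}\sum_{u\in\mathcal U_k^*}\gamma_u+\lambda_k|\mathcal U_k^*|\Big].\tag{16}$$

*Step 3: sampling.* A level with $\rho_k>1$ has $O(J^p)$ blocks, so its bracket in (16) is $\tilde O(\sqrt T)$. Consider any other level.

The trajectory of the base copy depends only on the fixed sequence, the selected indices, and its own action draws. The numbers $\gamma_u$ are therefore independent of the activations, and we condition on them.

For $x\in[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Since $0\le\gamma_u\le\Gamma$, the exponential Markov inequality gives
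$$\sum_{u\in\mathcal U_k^*}\gamma_u\ge\frac{\rho_k}2\sum_{u\in\mathcal U_k}\gamma_u-\Gamma\log\frac1\delta,\qquad|\mathcal U_k^*|\le2\rho_k|\mathcal U_k|+\log\frac1\delta .$$
Since $\rho_k/(4J)=2^{-k}$, the sums of $\gamma_u$ in (16) cancel up to $\Gamma\log(1/\delta)$. The bracket is thus at most $\tilde O(\sqrt T+2^{-k}|\mathcal U_k|\sqrt{n_k})$. Summing over $k$ with (15) and (3) proves the theorem. ∎

## E Proof of Results in Section 6

**Proof of Proposition 6.1.** Let $\mathcal P_k$ consist of dyadic cubes of side $2^{-\lceil k/s\rceil-c}$, where $c$ is a large integer constant. There are $O(2^{kd/s})$ such cubes. On each cube, every coordinate of a policy is within $2^{-k}/(4K)$ of its Taylor polynomial. Rounding the bounded coefficients to precision of order $2^{-k}$ gives the required net, of size $e^{O(k)}$. The class is therefore $(d/s)$-localizable, and Theorem 5.1 gives the upper bound.

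For the lower bound, note that $R_T\le T$. A nonnegative bound that holds with probability $1-1/T$ therefore also holds in expectation, up to an additive $1$. It remains to recall the standard lower bound on expected regret.

Let all losses be independent fair bits, so that every learner has expected loss $T/2$. The better of two constant policies has expected loss $T/2-\Omega(\sqrt T)$. Next, place the $T$ contexts at distinct points of a grid with spacing of order $T^{-1/d}$. Disjoint smooth bumps allow a policy to shift probability $\Omega(T^{-s/d})$ between two actions independently at each context. The best such policy has expected loss $T/2-\Omega(T^{1-s/d})$. ∎

**Proof of Proposition 6.2.** Take $p=2$ in Steps 2–5 of the proof of Theorem 4.1. The contexts lie in the unit ball of $\ell_2$. So do the comparators of Lemma C.1, since $hH_j\epsilon_j^2=1/m$. This gives the lower bounds.

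For the upper bounds, we replace nets by the usual perceptron experts. Each expert starts from $\hat w=0$ and holds a list of at most $\epsilon^{-2}$ signed rounds, with repetitions allowed. In round $t$ it performs the listed updates $\hat w\leftarrow\hat w\pm\epsilon x_t$ and then predicts $\langle\hat w,x_t\rangle$, clipped to $[0,1]$. There are at most $(2T+1)^{1/\epsilon^2}$ experts.

If $|\langle w-\hat w,x_t\rangle|>\epsilon$, the update with the correct sign lowers $\|w-\hat w\|_2^2$ by at least $\epsilon^2$. Hence, for every $w$ and every context sequence, some expert is within $\epsilon$ of $\pi_w$ in all rounds.

The proofs of Lemma 3.1, Proposition 3.2 and Theorem 3.3 need approximation only along the realized sequence, by advice computable from the contexts seen so far. They therefore apply with $p=2$ and an extra factor $\log T$ in $\log|\mathcal E_k|$. The i.i.d. upper bound follows from $Q_q^{\rm iid}\le Q_q^{\rm obl}$. ∎
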